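# A Proof of Jensen and Jensen's Conjecture for Flip-Invariant Belief Updating Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jensen and Jensen conjectured that a scheme for updating beliefs in Bayesian networks either has an NP-hard optimality step or is less efficient than the junction tree method. We prove this for flip-invariant schemes, which fix their calculation before seeing the numbers and treat the two values of each bit of each variable alike. Their operations may be arbitrary real functions, and their intermediate results need not be tables over sets of variables. The hardness holds for binary networks of bounded degree, even if the scheme may exceed the optimal junction tree cost by a small power.

The proof rests on an unconditional lower bound. Take any pruned network and nonempty target set, with $b=2^t>6^{\Delta-1}$ states per variable and each variable in at most $\Delta$ tables, counting the target as one. A flip-invariant calculation of the target joint belief then needs $(b/6^{\Delta-1})^w$ gates, where $b^w$ is the least possible size of the largest table in a factoring. We also recover a factoring from the plan of such a calculation in randomized polynomial time.

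## 1 Overview

Exact inference in a Bayesian network normally begins with a search for a good structure. The tree of cliques approach [LS88] searches for a triangulation, and Symbolic Probabilistic Inference [LD94] searches for a factoring. Bloemeke and Valtorta [BV98] showed that the second search is NP-hard, like the first, and that one factoring yields both a target joint and all the single beliefs. They offered this as support for the conjecture of Jensen and Jensen [JJ94] that no equally efficient method escapes an NP-hard step.

Jensen and Jensen described their own argument as speculative. It assumes that a method works on subsets of the variables, and that it pays for every configuration of each subset. Removing these assumptions calls for a lower bound on the cost of inference. The bound must be sharp enough to tell an optimal triangulation from a nearly optimal one.

The bounds for unrestricted algorithms [CSH08] [Mar10] [KBG10] are conditional and lose at least a logarithmic factor in the exponent. Treewidth gives the exact exponent for circuits without subtraction or division [KPR23], but Hugin propagation divides. Treewidth also determines the power of local consistency [ABD07] and of the Weisfeiler–Leman method [Neu24], which work on subsets of variables by definition. The closest results concern circuits that are symmetric under all permutations of a large set of states [AD17] [DPS25] [DPS26]. They rely on support theorems, which say that each gate belongs to a small set of indices. This fails for binary variables, where two gates can be indexed by the parity of the whole network.

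In sections 2 and 3 we define invariant programs and state two theorems. In sections 4 through 6 we show that an invariant program contains a factoring of nearly the same exponent, once the number of states is large compared with the degree. Sections 7 and 8 derive the conjecture for invariant schemes on binary networks. Section 9 finds the exponent when non-invariant subroutines, such as fast matrix multiplication, may be applied to pairs of tables. We do not prove the conjecture for unrestricted algorithms.

## 2 Factorings

Let $V$ be the unobserved variables of a network, each with $b$ states. Once the evidence $e$ is entered, the conditional probability tables become tables $f_1,\dots,f_m$ on sets $S_1,\dots,S_m\subseteq V$. Their entries are *admissible* if they lie in $(0,1)$ and the table of each unobserved variable sums to one over that variable. For a nonempty target set $T\subseteq V$ we want

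$$P(T\mid e)=\sum_{V-T}\prod_{i=1}^m f_i\Big/\sum_{V}\prod_{i=1}^m f_i. \qquad (1)$$

Write $S_0=T$ and $[m]=\{1,\dots,m\}$, and assume $m\ge2$. For $A\subseteq\{0,\dots,m\}$ define

$$\partial A=\bigcup_{i\in A}S_i\;\cap\;\bigcup_{j\notin A}S_j .$$

Let $\Delta$ be the largest number of the sets $S_0,\dots,S_m$ that contain one variable.

**Definition 1 (Pruned Network)** *A network with a target set is pruned if every variable lies in at least two of $S_0,\dots,S_m$, and $\partial A\ne\emptyset$ for every nonempty $A\subseteq[m]$.*

Deleting barren variables and the parts not connected to $T$ prunes a network without changing (1).

**Definition 2 (Factoring and Width)** *A factoring of $X\subseteq[m]$ is a rooted binary tree with leaf set $X$. Each node is identified with the set of leaves below it. The width of the factoring is the largest value of $|\partial A\cup\partial B|$ over siblings $A,B$. We write $w$ for the least width of a factoring of $[m]$.*

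Combining $A$ with $B$ builds a table on $\partial A\cup\partial B$ and sums it down to $\partial(A\cup B)$. Hence the optimal cost in the sense of [LD94] [BV98] lies between $b^w$ and $mb^w$.

For example, take the chain $X\to Y\to Z$ with $T=\{X,Z\}$. The sets are $\{X\}$, $\{X,Y\}$ and $\{Y,Z\}$. The combination that eliminates $Y$ involves all three variables, so $w=3$.

Let $H$ be the graph on $V$ in which each of $S_0,\dots,S_m$ is made complete. It is well known that $w$ is the treewidth of $H$ plus one. We need only the following direction. Attach a leaf $0$ above the root of a factoring, give leaf $i$ the bag $S_i$, and give the parent of $A,B$ the bag $\partial A\cup\partial B$. A variable then occupies exactly the subtree that connects the leaves containing it, and each leaf bag is contained in the neighboring bag. So $H$ has a tree decomposition whose bags have at most $w$ variables.

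## 3 Invariant Programs

**Definition 3 (Program)** *A program is a finite acyclic network of gates joined by labeled wires. It has one input gate $(i,x)$ for each entry $f_i(x)$. Every other gate applies an arbitrary real-valued function to the multiset of pairs (label, value) on its incoming wires. A gate $\mathrm{out}(x)$ is designated for each configuration $x$ of $T$. The size of the program is its number of gates.*

The labels let a gate tell a numerator from a denominator. A long sum counts as one gate. We say that a program *approximates* the target joint if there is a constant $\zeta<1$ such that, on all admissible inputs,

$$\sum_x|\mathrm{out}(x)-P(x\mid e)|\le\zeta .$$

From now on $b=2^t$, and the states of a variable are the vectors in $\mathbb F_2^t$. Binary networks are the case $t=1$. A *flip* is an element $\gamma$ of $\Gamma=(\mathbb F_2^t)^V$. It renames state $x_v$ of variable $v$ as $x_v+\gamma_v$.

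**Definition 4 (Invariance)** *A program is flip-invariant, or simply invariant, if $\Gamma$ acts on its gates, preserving their functions and labeled wires, in such a way that $\gamma$ takes $(i,x)$ to $(i,x+\gamma|_{S_i})$ and $\mathrm{out}(x)$ to $\mathrm{out}(x+\gamma|_T)$.*

Factor trees, Hugin and Shafer–Shenoy propagation, arc reversal and cutset conditioning are all invariant once their structure is fixed. Each of their gates is an entry of a table, and renaming states permutes the entries. In particular, a factoring of width $w$ gives an invariant program of size at most $3mb^w$ that computes (1) exactly.

The gates of an invariant program fall into orbits. Since $\Gamma$ is abelian, all gates of an orbit $O$ have the same stabilizer $\Gamma_O$. Put

$$L_O=\Gamma_O^\perp=\{c\in(\mathbb F_2^t)^V: c\cdot\gamma=0\text{ for all }\gamma\in\Gamma_O\}.$$

Then $|O|=|L_O|$, and $O$ can be viewed as a table indexed by the parities in $L_O$. For an ordinary table on a set of variables, $L_O$ consists of all vectors supported on that set. In general it can be any subspace.

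We say that $O'$ *feeds* $O$ if a wire runs from $O'$ to $O$. This relation is acyclic, because flips preserve the depth of a gate. The *plan* of a program lists its orbits, a basis of each $L_O$, and the feeding relation. It also marks the input orbits and the output orbit $O^*$. The plan determines the size and can be exponentially shorter than the program, just as a junction tree is shorter than its tables.

**Theorem 1 (Hidden Factoring)** *Let a pruned network with a nonempty target set have $b=2^t$ states per variable, and suppose $\kappa=b/6^{\Delta-1}>1$. If an invariant program of size $s$ approximates the target joint, then*

$$s\ge\kappa^{\,w}.$$

*Moreover, a randomized algorithm, given the sets $S_i$ and the plan, runs in time polynomial in their length and $t$, and with probability at least $1/2$ returns a factoring of width at most $\log(2s)/\log\kappa$.*

The least size of an invariant program therefore lies between $b^{(1-2.6(\Delta-1)/t)w}$ and $3mb^w$. The relative loss in the exponent does not grow with the network. This is what lets us return to binary variables.

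**Definition 5 (Invariant Scheme)** *An invariant scheme is an algorithm that receives the graph of a binary network $N$, its set of observed variables, and an unobserved variable $q$. It returns the plan of an invariant program that computes $P(q\mid e)$ on all admissible inputs.*

Running this algorithm is the optimality step of the scheme. Let $|N|$ be the number of variables of $N$. Let $J(N)$ be the least total size of the clique tables over all triangulations of its moral graph.

**Theorem 2 (Jensen and Jensen's Conjecture for Invariant Schemes)** *There are constants $d$ and $\delta>0$ with the following property. Suppose that, for some polynomial $p$, an invariant scheme achieves size at most $p(|N|)\,J(N)^{1+\delta}$ on every binary network in which each variable has at most $d$ parents and $d$ children. Then computing the size that the scheme achieves is NP-hard. In particular, the scheme does not run in polynomial time unless P = NP.*

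## 4 Parity Tables

We construct hard inputs for the network of Theorem 1. Put $r=t-(\Delta-1)$. Split each vector of $\mathbb F_2^t$ into a *tag* of $\Delta-1$ bits and a *random part* of $r$ bits.

For each variable $v$ let $I_v=\{i: 0\le i\le m,\ v\in S_i\}$, so that $2\le|I_v|\le\Delta$. Choose vectors $c_{i,v}\in\mathbb F_2^t$ for $i\in I_v$ as follows.

- The tags are $|I_v|-1$ distinct unit vectors together with their sum. Thus the tags of a subset of $I_v$ add to zero exactly when the subset is empty or all of $I_v$.
- The random parts are uniform subject to adding to zero. They are chosen independently for different variables.

Let $c_i\in(\mathbb F_2^t)^V$ have the block $c_{i,v}$ at each $v\in S_i$ and zero elsewhere. For $0<\varepsilon<1$ and $i\in[m]$ set

$$f_i(x)=\frac{1+\varepsilon(-1)^{c_i\cdot x}}{b}. \qquad (2)$$

Every $c_{i,v}$ is nonzero, so $f_i$ sums to one over each of its variables. These inputs are therefore admissible.

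The tags are the parity construction of [Tse68] [CFI92]. A fixed parity system would not suffice here, because a program wired for it can add its equations using tiny orbits. This phenomenon goes back to [DRR08]; related models with abelian symmetry are studied in [Ros19] [Pag23]. The random parts ensure that the program cannot have been wired for the system it receives.

We regard the subsets of $[m]$ as a vector space over $\mathbb F_2$, with symmetric difference written $+$. Put $c(A)=\sum_{i\in A}c_i$, and let $\mathrm{tag}(A)$ and $\mathrm{rnd}(A)$ be its tag bits and its random bits.

**Lemma 1 (Boundaries)** *For $A\subseteq[m]$, the block of $c(A)$ at $v$ is zero if $v\notin\partial A$. If $v\in\partial A$, its tag is nonzero and its random part is uniform. The maps $\mathrm{tag}$ and $c$ are injective, and $c([m])=c_0$.*

We have $v\in\partial A$ exactly when $A\cap I_v$ is neither empty nor all of $I_v$. This gives the first two statements. If $\mathrm{tag}(A)=0$ then $\partial A=\emptyset$, so $A=\emptyset$ because the network is pruned. Finally $c_0+\dots+c_m=0$ by construction. □

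**Lemma 2 (Bias of the Target)** *On the inputs (2), $\sum_x P(x\mid e)(-1)^{c_0\cdot x}=\varepsilon^m$, where $x$ ranges over the configurations of $T$.*

On full configurations the product of the tables is $b^{-m}\sum_{A\subseteq[m]}\varepsilon^{|A|}(-1)^{c(A)\cdot x}$. By Lemma 1, summing over all configurations leaves only the term $A=\emptyset$. Summing against $(-1)^{c_0\cdot x}$ leaves only $A=[m]$. The ratio of the two sums is $\varepsilon^m$. □

## 5 Recovering the Factoring

**Definition 6 (Derivation)** *A derivation of width at most $k$ is a list of subsets of $[m]$ that includes $[m]$. Each member is a singleton, or is $A+B$ for earlier members $A,B$ with $|\partial A\cup\partial B|\le k$.*

Unlike a factoring, a derivation may use a table many times and cancel it again. The following algorithm turns a plan into a factoring.

1. Draw the vectors $c_i$ of section 4.

2. Compute a space $\mathcal D_O$ of subsets of $[m]$ for each orbit, in feeding order. For the input orbit of $f_i$ it is $\{\emptyset,\{i\}\}$. For any other orbit it is
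$$\mathcal D_O=\mathrm{span}\{A: A\in\mathcal D_{O'}\text{ for some }O'\text{ feeding }O,\ c(A)\in L_O\}.$$
In both cases $c(\mathcal D_O)\subseteq L_O$.

3. Record this calculation as a list, starting with the singletons and keeping a basis of each $\mathcal D_O$ on the list. When $O'$ feeds $O$, find a basis of $\{A\in\mathcal D_{O'}:c(A)\in L_O\}$. Write each of its members as a sum of basis members of $\mathcal D_{O'}$, and append the partial sums. Select the basis of $\mathcal D_O$ from the members of these bases. At the end, obtain $[m]$ in the same way from the basis of $\mathcal D_{O^*}$.

4. Convert the resulting derivation into a factoring by Lemma 6 below.

Each addition in phase 3 involves two members of a single space $\mathcal D_O$. We must show that $[m]$ is reached, that these additions are narrow, and that phase 4 does not increase the width.

## 6 Proof of Theorem 1

**Lemma 3 (Undetected Flips)** *Run the program on the inputs (2). If $\gamma$ is orthogonal to $c(\mathcal D_O)$, then $g$ and $\gamma g$ have the same value for every $g\in O$.*

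For an input orbit this is clear from (2). Now let $O'$ feed $O$, and put $D'=c(\mathcal D_{O'})$. Since $D'\cap L_O\subseteq c(\mathcal D_O)$, we have

$$\gamma\in(D'\cap L_O)^\perp=D'^\perp+\Gamma_O .$$

Write $\gamma=\gamma'+\gamma''$ accordingly, so that $\gamma g=\gamma' g$. The flip $\gamma'$ matches the wires from $O'$ into $g$ with the wires from $O'$ into $\gamma g$, and it preserves their labels. By induction it also preserves the values they carry.

This holds for each feeding orbit separately. Hence $g$ and $\gamma g$ receive the same multiset, and they apply the same function to it. □

**Lemma 4 (All Tables Are Reached)** *If the program approximates the target joint, then $[m]\in\mathcal D_{O^*}$ for every outcome of phase 1.*

Suppose not. By Lemma 1, $c_0\notin c(\mathcal D_{O^*})$. So some flip $\gamma$ is orthogonal to $c(\mathcal D_{O^*})$ and has $c_0\cdot\gamma=1$. By Lemma 3, $\mathrm{out}(x)$ and $\mathrm{out}(x+\gamma|_T)$ have equal values. Since $c_0$ is supported on $T$, it follows that

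$$\sum_x\mathrm{out}(x)(-1)^{c_0\cdot x}=0 .$$

By Lemma 2 the error of the program is at least $\varepsilon^m$. The spaces $\mathcal D_O$ do not depend on $\varepsilon$, so we may take $\varepsilon^m>\zeta$, a contradiction. □

**Lemma 5 (Wide Pairs Are Rare)** *Fix a subspace $L$ of $(\mathbb F_2^t)^V$ and an integer $k\ge0$. With probability at least $1-|L|\kappa^{-k}$, all $A,B\subseteq[m]$ with $c(A),c(B)\in L$ satisfy $|\partial A\cup\partial B|<k$.*

Let $G$ be the projection of $L$ onto the tag bits. Let $R$ be the space of random parts of those members of $L$ whose tag bits are all zero. Then $|L|=|G||R|$. Only pairs with $\mathrm{tag}(A),\mathrm{tag}(B)\in G$ need be considered. Fix such a pair with $u=|\partial A\cup\partial B|\ge k$.

Let $\pi$ erase the blocks of a random part at the variables of $\partial A$. The event $c(A)\in L$ puts $\mathrm{rnd}(A)$ in a fixed coset of $R$. Since $\mathrm{rnd}(A)$ is uniform on $\ker\pi$, this has probability at most $|R\cap\ker\pi|\,2^{-r|\partial A|}$.

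The event $c(B)\in L$ puts $\pi(\mathrm{rnd}(B))$ in a fixed coset of $\pi(R)$. This vector is uniform on a space of size $2^{r|\partial B-\partial A|}$. It is independent of $\mathrm{rnd}(A)$, because the two depend on different variables. Now $|R\cap\ker\pi|\,|\pi(R)|=|R|$ and $2^r=\kappa\,3^{\Delta-1}$, so

$$\Pr[c(A),c(B)\in L]\le|R|\,2^{-ru}\le|R|\,\kappa^{-k}\,3^{-(\Delta-1)u}. \qquad (3)$$

It remains to sum over the pairs. Choose $\dim G$ tag coordinates on which $G$ projects bijectively. Since $\mathrm{tag}$ is injective, a pair $(A,B)$ is determined by the bits of $\mathrm{tag}(A)$ and $\mathrm{tag}(B)$ on these coordinates.

Let $j(A,B)$ count the chosen coordinates at which the two bits are not both zero. Each such coordinate belongs to a variable of $\partial A\cup\partial B$, so $j(A,B)\le(\Delta-1)u$. Each coordinate has one zero pattern and three nonzero patterns, and hence

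$$\sum_{A,B}3^{-j(A,B)}\le\left(1+3\cdot\tfrac13\right)^{\dim G}=|G| .$$

Summing (3) gives at most $|G||R|\kappa^{-k}=|L|\kappa^{-k}$. □

The next lemma is a constructive form of the monotonicity of graph searching [ST93]. Its inequality (4) is the submodularity of partitions used in [AMNT09].

**Lemma 6 (Removing Cancellation)** *A derivation of width at most $k$ can be converted in polynomial time into a factoring of $[m]$ of width at most $k$.*

For a partition of $\{0,\dots,m\}$ into three classes, possibly empty, let $\sigma(U_1,U_2,U_3)$ count the variables $v$ for which $I_v$ meets at least two classes. This number equals $|\partial U_1\cup\partial U_2|$. For every $Z\subseteq\{0,\dots,m\}$,

$$\sigma(U_1\cup Z,\,U_2-Z,\,U_3-Z)+|\partial(U_1\cap Z)|\le\sigma(U_1,U_2,U_3)+|\partial Z|. \qquad (4)$$

We check (4) one variable at a time.

- If $I_v\cap Z=\emptyset$, then $v$ contributes equally to the two sides.
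- If $I_v\subseteq Z$, it contributes on the left only through $\partial(U_1\cap Z)$. In that case it is also counted by $\sigma$ on the right.
- If $v\in\partial Z$, it contributes at least one on the right. If it contributes two on the left, then $I_v$ meets both $U_1$ and $U_2\cup U_3$, so it contributes two on the right.

Call $X\subseteq[m]$ *good* if it has at most one element or has a factoring of width at most $k$. Call $U\subseteq X$ *tight in $X$* if $|\partial Z|\ge|\partial U|$ whenever $U\subseteq Z\subseteq X$.

A tight subset $U$ of a good set $X$ is good. To see this, delete the leaves outside $U$ from the factoring of $X$ and suppress the redundant nodes. Every remaining pair of siblings is $A\cap U,\,B\cap U$ for some old siblings $A,B$. Apply (4) with $U_2=A$, $U_3=B$, and $Z$ the complement of $U$. A set and its complement have the same boundary, so

$$|\partial(A\cap U)\cup\partial(B\cap U)|\le|\partial A\cup\partial B|+|\partial U|-|\partial(U\cup A\cup B)|\le k .$$

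We now construct, for each member of the derivation, a good set containing it together with a factoring. Singletons are good. Suppose the member is $A_1+A_2$, where $A_1\subseteq X_1$ and $A_2\subseteq X_2$ with $X_1,X_2$ good. Start from $U_1=A_1$ and $U_2=A_2-A_1$, with $U_3$ the remaining indices. Then $\sigma\le|\partial A_1\cup\partial A_2|\le k$.

If $U_1$ is not tight in $X_1$, choose $Z$ with $U_1\subseteq Z\subseteq X_1$ and $|\partial Z|<|\partial U_1|$, and move all of $Z$ into $U_1$. By (4) this decreases $\sigma$. Treat $U_2$ and $X_2$ in the same way. Each move preserves $U_1\subseteq X_1$, $U_2\subseteq X_2$ and $U_1\cup U_2\supseteq A_1\cup A_2$.

After at most $k$ moves both classes are tight, and so both are good. Since $\sigma\le k$, joining their factorings shows that $U_1\cup U_2$ is good. This set contains $A_1+A_2$. The good set obtained for $[m]$ is $[m]$ itself.

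Finally, $|\partial Z|$ is the cut function of the hypergraph with edges $I_v$. Each test of tightness is therefore a minimum cut computation. □

We can now finish the proof. Since $\sum_O|L_O|=s$, Lemmas 4 and 5 show that phase 3 produces a derivation of width less than $k$ with probability at least $1-s\kappa^{-k}$.

If $s<\kappa^w$, this probability is positive for $k=w$. Lemma 6 then gives a factoring of width less than $w$, which is impossible. For the second statement take the least $k$ with $\kappa^k>2s$. Phases 2 and 3 are Gaussian eliminations, so the whole algorithm runs in polynomial time. This proves Theorem 1.

In the union bound, orbits with the same space $L_O$ need only be counted once. Thus a message passing method gains nothing by recomputing the same invariant tables any fixed number of times.

## 7 Reduction

We turn to Theorem 2. The reduction adapts Bonnet's idea [Bon24] that the bag lying between three cliques must contain a vertex cover. We let the three sets overlap, and we replace the cliques by expanders so that $\Delta$ stays constant. Two known facts are used.

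- There is a constant $\eta>0$ for which the following is NP-hard. Given a graph $F$ with $n$ vertices and maximum degree three, and an integer $0\le h\le n$, distinguish the case that $F$ has a vertex cover of size at most $h$ from the case that every vertex cover has size at least $h+\eta n$ [CC06]. We may assume that $F$ comes with a partition into independent sets $V_1,V_2,V_3$. Indeed, subdividing each edge twice gives such a partition, raises the optimum by exactly the number of edges, and at most quadruples $n$.
- For each $\theta>0$ there is a constant $d_0$ such that, for every $\ell$, one can construct in polynomial time a connected graph on $\ell$ vertices of degree at most $d_0$ in which any two disjoint sets of at least $\theta\ell/3$ vertices are joined by an edge. This follows from the explicit expanders of [Alo21] and the expander mixing lemma.

Put $\theta=\eta/18$ and $k=3n+h$. From $F$ we build a graph and two networks.

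- Add disjoint sets $Y_1,Y_2,Y_3$ of $n$ new vertices each, with union $Y$. Put $K_i=V_i\cup(Y-Y_i)$, so that $|K_i|\le3n$.
- Let $H$ consist of $F$ together with one of the above expanders on each $K_i$. It is connected and has degree at most $2d_0+3$. Fix a vertex $v_0$ of $H$.
- The network $N_b$ has a root with $b=2^t$ states for each vertex of $H$, and an observed child of the two ends of each edge. Its target set is $\{v_0\}$. It is pruned, it has $\Delta\le2d_0+5$, and its graph in the sense of section 2 is $H$.
- The binary network $N$ has $t$ roots for each vertex of $H$. Each vertex has an observed child of its $t$ roots, and each edge has an observed child of its $2t$ roots. The query $q$ is a further child of the roots of $v_0$. Splitting variables into bits in this way follows [BV98].

Choose the constant $t$ so large that

$$\left(b/6^{2d_0+4}\right)^{1+\eta/8}\ge b^{1+\eta/16}, \qquad (5)$$

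and put $\delta=\eta/32$. The numbers of parents and children in $N$ are bounded by a constant $d$.

## 8 Proof of Theorem 2

**Lemma 7 (Small Cover)** *If $F$ has a vertex cover $X$ with $|X|\le h$, then $J(N)=O(nb^k)$.*

Take a central bag $X\cup Y$ with the three neighbors $X\cup K_i$. Each expander lies within one bag. Each edge of $F$ has one end in $X$ and the other in some $V_i$, so it also lies within a bag. A vertex outside the central bag occurs in only one bag. Thus we have a tree decomposition of $H$ with bags of size at most $k$.

Replace each vertex by its $t$ roots, and attach a bag of at most $2t+1$ variables for each of the $O(n)$ children. This gives the required triangulation of the moral graph. □

**Lemma 8 (Large Cover)** *If every vertex cover of $F$ has size at least $h+\eta n$, then every tree decomposition of $H$ has a bag of size at least $(1+\eta/8)k$.*

We first show that for each $i$ some bag misses fewer than $3\theta n$ vertices of $K_i$. Suppose not, and let $B_z$ be the bag of a node $z$. Some component of $H-B_z$ contains at least $\theta n$ vertices of $K_i$. Otherwise the components could be divided into two groups, each containing at least $\theta n$ vertices of $K_i$, contrary to expansion.

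The vertices of this component occur only in one branch of the tree at $z$. Let $z$ point along the edge into that branch. A tree has fewer edges than nodes, so two neighbors point at each other. Their two components occur on opposite sides of the edge, and are therefore disjoint and non-adjacent. This again contradicts expansion.

So for each $i$ choose a node $z_i$ whose bag misses fewer than $3\theta n$ vertices of $K_i$. Put $M=\bigcup_i(K_i-B_{z_i})$, so that $|M|<9\theta n=\eta n/2$. Let $z$ be the node that lies on all three paths between $z_1,z_2,z_3$.

A vertex of $Y-M$ lies in two of the bags $B_{z_i}$, and hence in $B_z$. Next let $uv$ be an edge of $F$ with $u\in V_i-M$ and $v\in V_j-M$. The nodes whose bags contain $u$ or $v$ form a subtree that contains $z_i$ and $z_j$. Since $i\ne j$, it contains $z$.

Thus $B_z\cup M$ contains $Y$ and a vertex cover of $F$. Since $k\le4n$,

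$$|B_z|\ge3n+h+\eta n-\eta n/2\ge(1+\eta/8)k .$$

□

**Lemma 9 (From Bits to States)** *An invariant program of size $s$ that computes $P(q\mid e)$ in $N$ yields an invariant program of size at most $b(s+1)$ that computes $P(v_0\mid e)$ in $N_b$.*

Take one copy of the program for each $a\in\mathbb F_2^t$. The copies share the input gates of the observed children. The tables of the vertex children receive the priors of $N_b$, and those of the edge children receive its edge tables.

The other input gates become constants. All priors of the binary roots are $1/2$. In copy $a$ we set $P(q=1\mid x)$ to $2/3$ if $x=a$ and to $1/3$ otherwise, with the complementary values for $q=0$.

These inputs are admissible, and the roots of $N$ have the same posterior as those of $N_b$. So the output of copy $a$ for $q=1$ is $y=\frac13+\frac13P(v_0=a\mid e)$. One more gate computes $\mathrm{out}(a)=3y-1$.

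Regard a flip $\gamma$ of $N_b$ as a flip of $N$ that leaves $q$ alone. Let it take gate $g$ of copy $a$ to gate $\gamma g$ of copy $a+\gamma_{v_0}$, and $\mathrm{out}(a)$ to $\mathrm{out}(a+\gamma_{v_0})$. This action preserves the wires, the functions and the new constants. □

Now run the scheme of Theorem 2 on $N$, and let $s$ be the size it achieves. If $F$ has a small cover, Lemma 7 gives

$$s\le n^{O(1)}\,b^{(1+\delta)k}.$$

If every cover is large, then $N_b$ has $w\ge(1+\eta/8)k$ by Lemma 8 and section 2. Theorem 1, Lemma 9 and (5) give

$$b(s+1)\ge b^{(1+2\delta)k}.$$

Since $b$ is constant and $k\ge3n$, these two ranges are disjoint for all large $n$. So $s$ decides the vertex cover problem. As $s=\sum_O2^{\dim L_O}$ can be read from the plan, this proves Theorem 2.

## 9 Subroutines

Invariance cannot simply be dropped from Theorem 1. In the chain of section 2 the joint belief is a matrix product. Strassen's algorithm [Str69] computes it in $O(b^{2.81})$ operations, while an invariant program needs $(b/36)^3$ gates. Our method also shows how much such subroutines can save.

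**Definition 7 (Table Program)** *A table program is a fixed sequence of real arrays, each indexed by a set on which $\Gamma$ acts transitively. The first $m$ arrays are $f_1,\dots,f_m$, and the last is indexed by the configurations of $T$. Each array after the first $m$ is an arbitrary function of two earlier ones, provided that flipping both arguments flips the result. The size is the total number of entries.*

Here the inside of an operation is free and need not be invariant. Let $w'$ be the minimum, over all factorings of $[m]$, of the largest $|\partial A|$ at any node $A$. A variable of $\partial A\cup\partial B$, for siblings $A,B$, lies in at least two of $\partial A$, $\partial B$ and $\partial(A\cup B)$. Hence $2w/3\le w'\le w$.

**Theorem 3 (Exponent with Subroutines)** *Let a pruned network with a nonempty target set have $b=2^t$ states per variable, where $t\ge\Delta$. The least size of a table program that approximates the target joint lies between $(b/2^{\Delta-1})^{w'}$ and $2mb^{w'}$.*

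For the upper bound, perform each combination and its summation as one operation, and normalize at the end.

For the lower bound, use the inputs (2) and define $L_O$ for each index set $O$ as before. The spaces of the input arrays are unchanged. If $O$ is computed from $O'$ and $O''$, put

$$\mathcal D_O=\{A\in\mathcal D_{O'}+\mathcal D_{O''}:c(A)\in L_O\}.$$

A flip orthogonal to $c(\mathcal D_O)$ is the sum of a member of $\Gamma_O$ and a flip orthogonal to both $c(\mathcal D_{O'})$ and $c(\mathcal D_{O''})$. By induction the latter fixes both arguments, and so it fixes the result. Thus Lemmas 3 and 4 remain true.

In the notation of Lemma 5, at most $|G|$ sets $A$ have $\mathrm{tag}(A)\in G$. Each has $c(A)\in L$ with probability at most $|R|2^{-r|\partial A|}$. Suppose the size is less than $2^{rw'}=(b/2^{\Delta-1})^{w'}$. Then for some outcome of the random parts, every member $A$ of every $\mathcal D_O$ has $|\partial A|<w'$.

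The number $w'$ is the branchwidth of the symmetric submodular function $|\partial A|$ on $\{0,\dots,m\}$. The tangle duality theorem [RS91] [GGRW06] therefore provides a family of *small* sets with three properties.

- If $|\partial A|<w'$, then $A$ or its complement is small.
- No three small sets cover $\{0,\dots,m\}$.
- The complement of a singleton is not small.

Every member of every $\mathcal D_O$ is small. For the empty set and the singletons this is immediate. If $A=A'+A''$ with $A',A''$ small, then $A'$, $A''$ and the complement of $A$ cover everything, so $A$ is small. By Lemma 4 it follows that $[m]$ is small. But $[m]$ is the complement of $\{0\}$, a contradiction. □

## 10 Conclusions

A flip-invariant scheme that matches the best junction tree, even to within a small power, must take an NP-hard step. This proves Jensen and Jensen's conjecture for these schemes, with no restriction on their arithmetic and no assumption that they work on subsets of the variables.

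Theorem 1 also bears on the comparison of methods raised in [BV98]. For every pruned network and nonempty target set, factor trees attain the optimal exponent among all invariant programs as $b=2^t$ grows. In the model of section 9, where an arbitrary subroutine may act on two tables, the exponent is instead the branchwidth, which is smaller by at most one third.

Three cases are not covered by Theorem 2:

1. schemes whose calculation is not flip-invariant;

2. schemes that choose their wiring after reading the numbers;

3. the table programs of section 9, whose exponent we know but for which we have not shown that matching the junction tree is NP-hard.
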